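\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,graphicx}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{A Self-Sampling Reduced Linear Program for Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The approximate linear program (ALP) for a Markov decision process (MDP) has few variables and too many constraints. Its reduced versions are accurate when the user supplies a good sampling distribution or a good set of states. We ask whether a planner that has only a simulator can find the constraints by itself in polynomial time, provided that a good sampling distribution exists.

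The answer changes between one transition and two. Suppose that some unknown distribution dominates every one-step transition law within a factor $C_1$. We give a polynomial-time scheme that generates $\tilde O(kC_1/\delta)$ states, where $k$ is the number of features and $\delta$ is a tolerance. Up to this tolerance, the resulting linear program attains three times the error bound of the full ALP. The features need to approximate only the optimal value function, and no action gap is assumed. The result covers all MDPs with a transition matrix of low rank and extends to nonlinear function classes. If the domination holds only after two steps, we show that no polynomial-time planner exists, even when the optimal value function is exactly linear. This second result assumes the security of local pseudorandom generators.
\end{abstract}

\section{Introduction}
Sequential decision problems are commonly modelled as Markov decision processes (MDPs), and most models of interest have too many states for the optimal value function $J^*$ to be tabulated. One then looks for an approximation $\Phi r$, where $\Phi$ has a small number $k$ of columns. The approximate linear program (ALP) finds such an approximation with an error proportional to the best possible one \cite{ALP}, but it has a constraint for every state and action.

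The reduced linear program (RLP) keeps a random sample of these constraints. Its analysis in \cite{CS} draws the sample from a distribution defined by the optimal policy. To remove this requirement, Lakshminarayanan and Bhatnagar \cite{GRLP} introduced the generalized RLP (GRLP) and bounded the error of an arbitrary reduction. Their bound evaluates a given choice of constraints and leaves open how to find a good one. Some condition on the MDP is unavoidable, because accurate features alone can leave planning exponentially hard \cite{WSG}. The natural condition is that some sampling distribution is good for all policies at once. We study whether the mere existence of this distribution is enough. Our contributions are as follows.
\begin{enumerate}
\item We define a self-sampling reduced linear program (SRLP), which grows its own set of states from the simulator until a checkable closure condition holds.
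\item We show that the SRLP satisfies the error bound of \cite{GRLP}, with the constraint approximation term replaced by a tolerance of the user's choice. It also yields a near-optimal policy.
\item We show that the SRLP is built in polynomial time when the one-step coverage coefficient $C_1$ is polynomial. The number of generated states is nearly linear in $C_1$, and linear dependence is necessary.
\item We extend the scheme to any finite class of value functions that has a linear optimization oracle. It needs neither the action gap nor the all-policy realizability used by the efficient algorithm of \cite{MFR}.
\item We show, under a cryptographic assumption, that $C_1$ cannot be replaced by the two-step coefficient $C_2$. Thus a good sampling distribution can exist and still be of no use to any efficient planner that is not given it.
\end{enumerate}
Sections~\ref{mdp} and~\ref{alpsec} fix the notation and review earlier work. Section~\ref{srlpsec} presents the SRLP and the main results, and Section~\ref{queue} applies them to a queue. Complete proofs are in the appendix.

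\section{Markov Decision Processes (MDPs)}\label{mdp}
\textbf{The MDP Model:} The state space $S$ has $n$ elements and the action set $A$ has $d$ elements. Action $a$ in state $s$ earns $g_a(s)\in[0,1]$ and leads to $s'$ with probability $p_a(s,s')$. We write $p_{s,a}$ for the vector $p_a(s,\cdot)$, and $p(B)$ for the mass that a vector $p$ gives to $B\subseteq S$. The discount factor is $\alpha\in(0,1)$, and $H=1/(1-\alpha)$.

\noindent\textbf{Value Functions:} $J_u$ denotes the expected discounted reward of a policy $u$. The optimal value function $J^*\in[0,H]^S$ is the unique fixed point of the Bellman operator
\[
(TJ)(s)=\max_{a}\big(g_a(s)+\alpha\, p_{s,a}^\top J\big).
\]
We put $Q^*(s,a)=g_a(s)+\alpha\, p_{s,a}^\top J^*$.

\noindent\textbf{Linear Function Approximation:} $\Phi$ is an $n\times k$ matrix whose first column is the all-ones vector $\one$. Its approximation error is
\[
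\epsilon=\min_r\|J^*-\Phi r\|_\infty ,
\]
and $r^*$ denotes a minimizer. For a distribution $c$ on $S$, let $\|J\|_{1,c}=\sum_s c(s)|J(s)|$.

\noindent\textbf{The Simulator:} A planner knows $k$, $d$ and $\alpha$, and can draw states from $c$. It can submit $(s,a)$ for any state $s$ that it has already seen, and it receives $g_a(s)$ and a draw from $p_{s,a}$. Every state comes with its row of $\Phi$. This is usually called \emph{local access}. Polynomial time always allows a polynomial dependence on the encoding lengths of $\alpha$ and of a single state, reward and row of $\Phi$.

\noindent\textbf{Coverage Coefficients:} Define
\begin{equation}\label{cov}
C_1=\sum_{s'}\max_{s,a}p_a(s,s'),\qquad
C_2=\sum_{s''}\max_{s,a}\sum_{s'}p_a(s,s')\max_{a'}p_{a'}(s',s'').
\end{equation}
Thus $C_i$ is the least $C$ for which there is a distribution $\nu$ such that the law of the state after $i$ steps is at most $C\nu$, for every initial state and every way of choosing the actions. We have $1\le C_2\le C_1\le n$. The planner is never given $\nu$.

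\section{Approximate Linear Programming}\label{alpsec}
The ALP is the program
\begin{equation}\label{alp}
\min_{r\in\R^k}\ c^\top\Phi r\quad\text{s.t.}\quad (\Phi r)(s)\ge g_a(s)+\alpha\, p_{s,a}^\top\Phi r,\quad s\in S,\ a\in A.
\end{equation}
Its solution $\tilde r$ satisfies $\|J^*-\Phi\tilde r\|_{1,c}\le 2\epsilon/(1-\alpha)$ \cite{ALP}. This is the accuracy that a reduced program should aim for.

\subsection{Related Work}
\textbf{Constraint reduction:} The GRLP replaces the constraints of \eqref{alp} by a few positive combinations of them. The error bound in \cite{GRLP} is
\begin{equation}\label{old}
\frac{6\epsilon+2\|\Gamma\bar J-\tilde\Gamma\bar J\|_\infty}{1-\alpha},
\end{equation}
where the second term compares two projection operators, one defined by all the constraints and one by the reduced constraints. The error due to reduction is of order $\epsilon/(1-\alpha)$ if one keeps a set of \emph{core states} whose feature vectors contain all others in their convex hull \cite{LRALP,Core}. Such a set has to be supplied. For the features $(1,s,s^2)$ it consists of all $n$ states.

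\noindent\textbf{Planning with a simulator:} When $J^*$ is linear, TensorPlan \cite{TP} uses a number of queries that is exponential in $d$. For fixed-horizon problems, exponentially many queries can be necessary with polynomially many actions \cite{WSG}, and the problem can be computationally hard even when few queries suffice \cite{KLLM}. These lower bounds impose no coverage condition.

\noindent\textbf{Coverage:} Domination of the transition laws by a \emph{given} distribution is a classical assumption in batch reinforcement learning \cite{MS,BVFT}. The existence of a distribution that dominates the state distributions of all policies is called coverability \cite{XFBJK}. The work closest to ours is that of Mhammedi, Foster and Rakhlin \cite{MFR}, on episodic MDPs with local access. Their first algorithm uses polynomially many queries under coverability and realizability of $Q^*$, but it is not computationally efficient. Their second algorithm, RVFS, is efficient given an optimization oracle, and depends on $C_1$, which they call pushforward coverability. Apart from a special treatment of exogenous block MDPs, RVFS requires either a positive gap between the best and the second best action in every state, or a class containing the value functions of all policies.

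\noindent\textbf{Open Questions:} Suppose that the features approximate $J^*$ and nothing else.\\
$\bullet$ Can a polynomial-time planner find its own constraints when $C_1$ is small, and retain the accuracy of the ALP?\\
$\bullet$ Can it do so whenever some distribution covers the state distributions of all policies?\\
We answer the first question positively and, under a cryptographic assumption, the second negatively.

\section{Self-Sampling Reduced Linear Program}\label{srlpsec}
Fix a tolerance $\delta\in(0,1/2)$ and a failure probability $\beta\in(0,1/2)$. Samples are drawn in \emph{batches}. The $j$th batch of a run consists of
\[
N_j=\lceil\kappa_0\,\delta^{-2}(k+\log(j/\beta))\rceil
\]
independent draws from one distribution, where $\kappa_0$ is a sufficiently large absolute constant.

A core set must reproduce the features of every state. We ask only that the selected set $S_0$ reproduce the \emph{mean} features of its own successors, after a fraction $\delta$ of them has been discarded.

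\begin{definition}
Given $S_0\subseteq S$ and an empirical distribution $\hat p$, the \emph{matching program} is
\begin{equation}\label{match}
\max_{\tilde p,\,q}\ \one^\top\tilde p\quad\text{s.t.}\quad 0\le\tilde p\le\hat p,\quad q\ge0,\quad q=0\text{ outside }S_0,\quad\Phi^\top q=\Phi^\top\tilde p .
\end{equation}
We say that $S_0$ \emph{matches} $\hat p$ if the optimal value is at least $1-\delta$. The dual program is
\begin{equation}\label{dual}
\min_{r}\ \sum_s\hat p(s)\max\{0,\,1-(\Phi r)(s)\}\quad\text{s.t.}\quad(\Phi r)(s)\le0,\quad s\in S_0 .
\end{equation}
\end{definition}
Both are linear programs that involve only $S_0$ and the support of $\hat p$.

\medskip
\noindent\textbf{The Self-Sampling Scheme:}
\begin{enumerate}
\item Draw a batch from $c$. Let $\hat c$ be its empirical distribution and $S_0$ its support.
\item Take a pair $(s,a)\in S_0\times A$ that has not been processed, and stop if there is none. Draw a batch from $p_{s,a}$, with empirical distribution $\hat p_{s,a}$.
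\item While $S_0$ does not match $\hat p_{s,a}$, solve \eqref{dual} and set $B=\{s':(\Phi r)(s')>0\}$. Draw a fresh batch from $p_{s,a}$, add its first element that lies in $B$ to $S_0$, and discard the rest. Abort if there is no such element.
\item Record an optimal solution $(\tilde p_{s,a},q_{s,a})$ of \eqref{match}, declare $(s,a)$ processed, and return to step 2.
\end{enumerate}
A recorded solution stays feasible as $S_0$ grows, so no pair is processed twice.

\begin{definition}
The SRLP is the program
\begin{equation}\label{srlp}
\min_{r\in\R^k}\ \hat c^\top\Phi r\quad\text{s.t.}\quad(\Phi r)(s)\ge g_a(s)+\alpha\,\tilde p_{s,a}^\top\Phi r,\quad s\in S_0,\ a\in A .
\end{equation}
For a solution $\hat r$, let $\hat J$ be $\Phi\hat r$ with each entry clipped to $[0,H]$. The \emph{reduced Bellman operator} on $\R^{S_0}$ is
\[
(\hat TV)(s)=\max_a\big(g_a(s)+\alpha\,q_{s,a}^\top V\big).
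\]
Its fixed point is denoted by $\hat V$, and $\hat Q(s,a)=g_a(s)+\alpha\,q_{s,a}^\top\hat V$.
\end{definition}

\subsection{Main Results}
\begin{theorem}\label{main}
For every MDP, every $\Phi$ and every $c$, the following hold with probability at least $1-\beta$.
\begin{enumerate}
\item[(a)] The scheme does not abort, and the total number of states added in step 3 is
\[
O\Big(\frac{kC_1}{\delta}\,\log\frac{kC_1}{\delta}\,\log\frac1\beta\Big).
\]
The scheme and the computation of $\hat r$ and $\hat Q$ take time polynomial in $k$, $d$, $C_1$, $1/\delta$ and $\log(1/\beta)$.
\item[(b)] For all $s\in S_0$ and $a\in A$,
\[
|\hat Q(s,a)-Q^*(s,a)|\le\frac{2\epsilon+2\delta H}{1-\alpha}.
\]
\item[(c)] The SRLP has a solution, and every solution satisfies
\begin{equation}\label{new}
\|J^*-\hat J\|_{1,c}\le\frac{6\epsilon+7\delta H}{1-\alpha}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}[Sketch of proof]
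Since $\Phi^\top q_{s,a}=\Phi^\top\tilde p_{s,a}$, the SRLP is the full ALP of a small model on $S_0$. Its operator $\hat T$ is a $\max$-norm contraction that nearly fixes $J^*$, which gives (b) and (c). When a match fails, $B$ is a half-space that contains no point of $S_0$ and has probability greater than $\delta/2$ under $p_{s,a}$. The added state therefore has a law bounded by $(2C_1/\delta)\nu$, and it comes from a half-space that all earlier additions missed. Lemma~\ref{count} shows that every such sequence is short.
\end{proof}

\begin{corollary}\label{policy}
Let $\hat u$ be the policy that, in each state $s$ it visits, runs the scheme afresh with $c$ concentrated on $s$ and $\beta=\delta$, and plays a maximizer of $\hat Q(s,\cdot)$ (any action if the run aborts). Then
\[
\|J^*-J_{\hat u}\|_\infty\le\frac{4\epsilon+5\delta H}{(1-\alpha)^2}.
\]
\end{corollary}

The scheme does not depend on linearity. Let $\V$ be a finite class of functions from $S$ to $[0,H]$. A \emph{linear optimization oracle} takes a signed vector $\mu$ with explicitly listed support and returns a function $f\in\V$ that maximizes $\mu^\top f$. The planner can then evaluate $f$. Below, $\tilde O$ hides powers of logarithms of $C_1$, $d$, $1/\delta$, $1/\beta$ and $\log(2|\V|)$.

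\begin{theorem}\label{general}
Let $c$ be concentrated on one state and let $\epsilon=\min_{f\in\V}\|J^*-f\|_\infty$. With probability at least $1-\beta$, a variant of the scheme adds $\tilde O(C_1\delta^{-3}\log(2|\V|))$ states and satisfies Theorem~\ref{main}(b). Its running time, simulator calls and oracle calls are then polynomial in $d$, $C_1$, $1/\delta$, $\log|\V|$ and $\log(1/\beta)$. Corollary~\ref{policy} also holds for this variant.
\end{theorem}

The number of states cannot be sublinear in $C_1$.

\begin{proposition}\label{linear}
There are families of MDPs with $C_1$ arbitrarily large, $\alpha=1/2$, $k=O(\log C_1)$ and $\epsilon=0$ on which any planner that estimates the optimal value of the initial state within $1/20$, with probability at least $2/3$, must query $\Omega(C_1)$ distinct states.
\end{proposition}

The negative result for $C_2$ uses the following assumption.

\begin{assumption}\label{prg}
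For every $\theta>1$ there are an integer $w$ and a family of maps $G\colon\{0,1\}^\lambda\to\{0,1\}^M$, with $M=\lceil\lambda^{\theta\sqrt w}\rceil$, such that each output bit depends on at most $w$ input bits and, for uniform $y$, no family of polynomial-size circuits distinguishes $G(y)$ from a uniform string with non-negligible advantage.
\end{assumption}
Goldreich's generator \cite{Gol}, with a suitable predicate and an expanding hypergraph, is conjectured to be secure with the much larger output length $\lambda^{\Omega(w)}$ \cite{AL,AR}.

\begin{theorem}\label{hard}
Let Assumption~\ref{prg} hold. Consider MDPs with $\epsilon=0$ and with $c$ concentrated on a state $s_0$. No planner with running time polynomial in $k$, $d$, $H$ and $C_2$ achieves either of the following on all of them:
\begin{enumerate}
\item[(a)] estimating $J^*(s_0)$ within $H/12$ with probability at least $2/3$;
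\item[(b)] earning an expected discounted reward of at least $J^*(s_0)-H/12$ when it is called to choose the action at every step.
\end{enumerate}
\end{theorem}
\begin{proof}[Sketch of proof]
Every state displays an encryption of its own value, in the form of a list of available actions. Decryption amounts to maximizing a linear function of the features of the next state, so the Bellman equation holds exactly. The list is drawn afresh at each step, which makes $C_2$ small. One hidden action preserves the value, and the values of all other successors lie on a scale that halves at each step. An efficient planner cannot follow the hidden actions for long, and so it never sees a reward.
\end{proof}

\subsection{Result Discussion}
\textbf{Error Terms:} The bound \eqref{new} has the same approximation term as \eqref{old}. The term due to constraint reduction is $7\delta H^2$, which the user can make as small as desired. Neither $C_1$ nor $k$ multiplies $\epsilon$. The scheme does not need to know $C_1$ or $\epsilon$, and it uses no bounding set for $r$. Coverage is used only to bound the duration of the run.

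\noindent\textbf{The price of not knowing the distribution:} If $\nu$ were given, one would sample from it until every half-space of $\nu$-mass $\delta/C_1$ is hit. The standard bound for this is $O((kC_1/\delta)\log(C_1/\delta))$ samples. Theorem~\ref{main}(a) matches that count up to logarithmic factors without access to $\nu$.

\noindent\textbf{One step and two steps:} In any MDP, the law of the state at any time under any policy, started from $c$, is bounded by one vector of total mass $1+d+C_2$. To obtain it, add $c$, the $d$ one-step laws, and the summands of $C_2$ in \eqref{cov}. The MDPs in Theorem~\ref{hard} therefore have a policy-independent sampling distribution that dominates the state distribution of the optimal policy within a polynomial factor. Theorem~\ref{hard} thus excludes polynomial-time planning under coverability, even for linear value functions. The obstacle is computational, since coverability permits polynomially many queries \cite{MFR}.

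\noindent\textbf{Relation to other methods:}
\begin{center}
\resizebox{\textwidth}{!}{
\begin{tabular}{|l|l|l|l|}\hline
Method & Must be supplied & Conditions besides realizability & Computation\\\hline
RLP \cite{CS} & sampler based on an optimal policy & bounding set for $r$ & polynomial\\\hline
Core states \cite{LRALP,Core} & core states & few core states & polynomial\\\hline
SimGolf \cite{MFR} & & coverability & not efficient\\\hline
RVFS \cite{MFR} & & small $C_1$; gap or all-policy realizability & oracle-efficient\\\hline
SRLP & & small $C_1$ & polynomial\\\hline
\end{tabular}}
\end{center}

\noindent\textbf{Sources of the techniques:} Finite models built from convex combinations of feature vectors appear in \cite{PS,Zan,Core}. Lemma~\ref{count} uses the coupling of \cite{HRS}, a symmetrization for smoothed data in the manner of \cite{BRS}, and a potential argument of the kind in \cite{XFBJK,BRS}. In Theorem~\ref{hard}, the geometric decay of values follows \cite{WAS,WSG}, and encrypted latent states were used in \cite{GMR} for nonlinear classes. The approximation of a conjunction by a Chebyshev polynomial is from \cite{NS}. Low-degree approximation and local generators were used to prove hardness of learning in \cite{Dan} and \cite{DV} respectively.

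\noindent\textbf{Limitations:} As in \cite{Core,TP}, the policy of Corollary~\ref{policy} calls the simulator while it acts. Theorem~\ref{hard} is conditional and concerns local access. It does not exclude quasi-polynomial time.

\section{Application to Controlled Queues}\label{queue}
The coefficient $C_1$ can often be bounded without identifying $\nu$.

\begin{lemma}\label{rank}
$C_1$ is at most the rank of the $nd\times n$ matrix with rows $p_{s,a}$.
\end{lemma}

\noindent\textbf{Queuing Model:} Consider a queue with buffer size $b$ in a random environment. The state is $(x,\xi)$, where $x\in\{0,\dots,b\}$ is the queue length and $\xi\in\{0,1\}^L$ records channel conditions and job attributes. Given the state and the action, a new length $x'$ and an unobserved regime $z\in\{1,\dots,Z\}$ are drawn from an arbitrary law. The new $\xi'$ is then drawn from an unknown distribution that depends on $(x',z)$. Rewards and service rates may depend on $\xi$ in any way.

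\noindent\textbf{Selection of constraints:} There are $(b+1)2^L$ states. The uniform distribution can have a domination factor exponential in $L$, for example when the bits of $\xi'$ are independent and biased. If the bits of $\xi$ are among the features, every core set has at least $2^L$ states. On the other hand, every $p_{s,a}$ is a mixture of $(b+1)Z$ fixed distributions, so $C_1\le(b+1)Z$. By Theorem~\ref{main}, adding a number of states nearly linear in $k(b+1)Z/\delta$ suffices for \eqref{new}, and the regimes never have to be inferred. The saving here comes from the environment. For the plain queue in \cite{GRLP}, $C_1$ is of order $n$ and the theorem gives no saving.

\section{Conclusion}
When one distribution dominates all one-step transitions, the constraints of an accurate reduced linear program can be generated from a simulator in polynomial time, with no knowledge of that distribution or of the optimal policy. When domination takes two steps, no planner can match this under Assumption~\ref{prg}. It remains open whether quasi-polynomial time suffices in the second case, and whether Lyapunov functions can extend the first result to networks with local transitions.

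\appendix
\section{Proofs}

\subsection{The number of generated states}
\begin{lemma}\label{count}
Let $D\ge1$, $K\ge2$, and let $\nu$ be a distribution on $S$. Let $\B$ be a family of subsets of $S$ that has at most $(j+1)^D$ distinct intersections with any set of $j$ points. Consider a process with the following form. In round $t$, as a function of $x_1,\dots,x_{t-1}$ and of an independent random seed, it selects
\begin{itemize}
\item a set $B_t\in\B\cup\{\emptyset\}$ that contains none of $x_1,\dots,x_{t-1}$, and
\item a vector $0\le\mu_t\le K\nu$ that is supported on $B_t$ and has mass at most one.
\end{itemize}
It then sets $x_t=x$ with probability $\mu_t(x)$, and stops with the remaining probability. Let $\tau$ be the number of points produced. There is an absolute constant $\kappa_1$ such that, with $N=\lceil\kappa_1KD\log(KD)\rceil$,
\[
\Pr(\tau\ge jN)\le2^{-j},\qquad j=1,2,\dots
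\]
\end{lemma}
\begin{proof}
We condition on the seed. It is enough to treat $j=1$, because conditionally on any initial segment, the rest of the process again satisfies the hypotheses.

Adjoin a point $\bot$ that lies in no set of $\B$. Put $x_t=\bot$ in the round in which the process stops. In later rounds put $x_t=\bot$, $\mu_t=0$ and $B_t=\emptyset$. The conditional law $\bar\mu_t$ of $x_t$ then satisfies $\bar\mu_t\le2K\bar\nu$, where $\bar\nu$ is the equal mixture of $\nu$ and the point mass at $\bot$. Let $\Sigma_t=\sum_{i<t}\mu_i$.

\emph{Step 1: the earlier laws give little mass to $B_t$.} Let $m=\lceil2K\ln(2N^2)\rceil$ and $\gamma=2+D\log_2(2Nm+1)$. We claim that
\begin{equation}\label{ghost}
\E\,\Sigma_t(B_t)\le\gamma,\qquad t\le N.
\end{equation}
We realize the process as follows. For each round $i\le N$, prepare a fair coin and two infinite lists of pairs $(y,v)$, with $y\sim\bar\nu$ and $v$ uniform on $[0,1]$, all independent. In round $i$, take from each list the first $y$ whose $v$ is at most $\bar\mu_i(y)/(2K\bar\nu(y))$. Each trial succeeds with probability $1/(2K)$, and the two results are independent draws from $\bar\mu_i$. The coin decides which of them is $x_i$. Call the other one $x_i'$.

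The lists that the coins do not select are independent of those that they select. Hence, given $x_1,\dots,x_N$, the point $x_i'$ has law $\bar\mu_i$. If $G_t$ is the number of $i<t$ with $x_i'\in B_t$, it follows that $\E\,G_t=\E\,\Sigma_t(B_t)$.

Let $Y$ be the set of states among the first $m$ entries of the $2N$ lists. Let $\mathcal A$ be the event that all $2N$ draws succeed within $m$ trials. Then $\Pr(\mathcal A^c)\le2Ne^{-m/(2K)}\le1/N$. For each set $F$ of the form $B\cap Y$ with $B\in\B$, define
\[
Z_t(F)=\prod_{i<t}\big(1-1_F(x_i)+1_F(x_i')\big)\ \ge0 .
\]
Given the lists and the earlier coins, the $i$th coin only exchanges $x_i$ and $x_i'$, so the $i$th factor has conditional mean one. Therefore $Z_t(F)$ has mean one given the lists. There are at most $(2Nm+1)^D$ sets $F$.

On $\mathcal A$ we have $Z_t(B_t\cap Y)=2^{G_t}$ whenever $B_t\in\B$, because $B_t$ contains no earlier $x_i$. Thus $2^{G_t1_{\mathcal A}}\le1+\sum_FZ_t(F)$ in all cases. By Jensen's inequality,
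\[
\E[G_t1_{\mathcal A}]\le\log_2\big(1+(2Nm+1)^D\big)\le\gamma-1 .
\]
Also $\E[G_t1_{\mathcal A^c}]\le1$, since $G_t\le N$. This proves \eqref{ghost}.

\emph{Step 2: little mass is new.} Call round $t$ \emph{new at $x$} if $\mu_t(x)>\Sigma_t(x)/(4\gamma)$. In such a round, $\Sigma_t(x)<4\gamma K\nu(x)$. Applying this to the last round $t\le N$ that is new at $x$, we see that the sum of $\mu_t(x)$ over all these rounds is at most $(4\gamma+1)K\nu(x)$. Summing over $x$ gives
\[
\sum_{t\le N}\mu_t(B_t)\le\frac1{4\gamma}\sum_{t\le N}\Sigma_t(B_t)+5\gamma K .
\]
The left side has expectation $\E\min(\tau,N)$. By \eqref{ghost}, this is at most $N/4+5\gamma K$. Since $\gamma=O(D\log(NK))$, a large enough $\kappa_1$ ensures $N\ge20\gamma K$. Markov's inequality then gives $\Pr(\tau\ge N)\le1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{main} and Corollary~\ref{policy}}
We use the following uniform convergence theorem (see \cite{LLS}). For a family of sets of VC dimension $v$, a sample of size $O(\delta^{-2}(v+\log(1/\beta')))$ estimates all their probabilities within $\delta/2$, except with probability $\beta'$.

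Let $\mathcal H$ consist of the sets $\{f>0\}$, where $f$ lies in the span of $J^*$ and the columns of $\Phi$. Its VC dimension is at most $k+1$. Call a batch \emph{accurate} if it estimates the probability of every set in $\mathcal H$ within $\delta/2$. For large $\kappa_0$, the $j$th batch is inaccurate with conditional probability at most $\beta/(4j^2)$. So all batches are accurate with probability at least $1-\beta/2$.

\begin{lemma}\label{sep}
The set $B$ in step 3 is disjoint from $S_0$ and satisfies $\hat p_{s,a}(B)>\delta$.
\end{lemma}
\begin{proof}
The program \eqref{match} is feasible and bounded. Its Lagrangian is $\one^\top\tilde p+(q-\tilde p)^\top\Phi r$. Maximizing over $q\ge0$ and $0\le\tilde p\le\hat p_{s,a}$ gives \eqref{dual}, so the two programs have the same value. In step 3 this value is less than $1-\delta$. The constraints of \eqref{dual} give $B\cap S_0=\emptyset$, and its objective is at least $\hat p_{s,a}(S\setminus B)$.
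\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Regard each attempt to add a state as one round. For the analysis, stop the process when the scheme stops or aborts, or when it selects a set with $p_{s,a}(B)\le\delta/2$. In any other round, the added state equals $x\in B$ with probability at most
\[
\frac{p_{s,a}(x)}{p_{s,a}(B)}\le\frac{2C_1}{\delta}\,\nu(x),\qquad\text{where }\nu(x)=\frac{\max_{s,a}p_a(s,x)}{C_1}.
\]
The batches of steps 1 and 2 can be generated from an independent seed. The sets $\{\Phi r>0\}$ have VC dimension at most $k$. By Sauer's lemma and Lemma~\ref{sep}, Lemma~\ref{count} applies with $D=k$ and $K=2C_1/\delta$. With probability at least $1-\beta/2$, the process therefore adds fewer than $N\lceil\log_2(2/\beta)\rceil$ states.

If all batches are accurate, Lemma~\ref{sep} gives $p_{s,a}(B)>\delta/2$ in every round, and the fresh batch then contains a point of $B$. In that case the process stops only when every pair has been processed. A union bound gives the stated count.

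There is one batch and a bounded number of linear programs for each pair and each added state. The vector $\hat V$ is the solution of the linear program $\min\{\one^\top V:V\ge\hat TV\}$. All these programs, and \eqref{srlp}, have polynomial size.
\end{proof}

For the rest of this subsection, suppose that all batches are accurate, and put $\eta=2\epsilon+2\delta H$.

\begin{lemma}\label{onestep}
For every $(s,a)\in S_0\times A$ we have $\|q_{s,a}\|_1\le1$ and $|(q_{s,a}-p_{s,a})^\top J^*|\le\eta$.
\end{lemma}
\begin{proof}
We omit the subscripts. Since $\one$ is a column of $\Phi$, we have $\|q\|_1=\|\tilde p\|_1\in[1-\delta,1]$. Since $(q-\tilde p)^\top\Phi r^*=0$, we have $|(q-\tilde p)^\top J^*|\le2\epsilon$. Next, $0\le(\hat p-\tilde p)^\top J^*\le\delta H$. Finally, the sets $\{J^*>t\}$ belong to $\mathcal H$, and integrating over $t\in[0,H]$ gives $|(\hat p-p)^\top J^*|\le\delta H/2$.
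\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
By Lemma~\ref{onestep}, $\hat T$ is a monotone $\max$-norm contraction with factor $\alpha$, and $|\hat TJ^*-J^*|\le\alpha\eta$ on $S_0$. Hence
\begin{equation}\label{vhat}
|\hat V-J^*|\le\alpha\eta H\quad\text{on }S_0 .
\end{equation}
It follows that $|\hat Q-Q^*|\le\alpha\eta+\alpha^2\eta H=\alpha\eta H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(c)]
The constraints of \eqref{srlp} say that $\Phi r\ge\hat T\Phi r$ on $S_0$. By monotonicity and \eqref{vhat}, every feasible $r$ satisfies
\begin{equation}\label{lower}
\Phi r\ge\hat V\ge J^*-\alpha\eta H\quad\text{on }S_0 .
\end{equation}
Since $J^*\ge0$ and $\tilde p_{s,a}\le\hat p_{s,a}$, we have $\tilde p_{s,a}^\top\Phi r^*\le p_{s,a}^\top J^*+\epsilon+\delta H/2$. Therefore
\[
g_a(s)+\alpha\,\tilde p_{s,a}^\top(\Phi r^*+\eta H\one)\le J^*(s)+\epsilon+\delta H+\alpha\eta H\le(\Phi r^*)(s)+\eta H .
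\]
So $\Phi r^*+\eta H\one$ is feasible. Together with \eqref{lower}, this shows that a solution $\hat r$ exists and that $\hat c^\top(\Phi\hat r-J^*)\le\epsilon+\eta H$. Using \eqref{lower} again,
\[
\|\Phi\hat r-J^*\|_{1,\hat c}\le\epsilon+\eta H+2\alpha\eta H\le3\eta H .
\]
Let $f=\min\{H,|\Phi\hat r-J^*|\}$, so that $|\hat J-J^*|\le f$. For $0\le t<H$, the set $\{f>t\}$ is a disjoint union of two members of $\mathcal H$. Integrating over $t$ gives $c^\top f\le\hat c^\top f+\delta H\le3\eta H+\delta H$, which implies \eqref{new}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{policy}]
The policy $\hat u$ is stationary and randomized. In every state, its action $a$ satisfies
\[
\E[J^*(s)-Q^*(s,a)]\le2\eta H+\delta H\le(4\epsilon+5\delta H)H .
\]
The difference $J^*-J_{\hat u}$ is the expected discounted sum of these quantities along a trajectory of $\hat u$.
\end{proof}

\subsection{Proof of Theorem~\ref{general}}
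Let $\mathcal F=\{\pm f/H:f\in\V\}$. In the batch size $N_j$, replace $k$ by $\log(2|\V|)$. By Hoeffding's inequality, with probability at least $1-\beta/4$ every batch of step 2 satisfies $|(\hat p-p)^\top f|\le\delta/4$ for all $f\in\mathcal F$.

Replace the matching program by the following test. Run exponential weights over $S_0$ for $m=\lceil32\delta^{-2}\ln(2|S_0|)\rceil$ steps. At step $i$, given the current distribution $q_i$ on $S_0$, use two oracle calls to find $f_i\in\mathcal F$ that maximizes $(\hat p-q_i)^\top f$. If the maximum is at most $\delta$, declare a match and record $q_{s,a}=q_i$. Otherwise use $f_i$ as the gain vector for this step.

A recorded vector satisfies $|(q_{s,a}-p_{s,a})^\top J^*|\le2\epsilon+5\delta H/4$. So the conclusion of Lemma~\ref{onestep} holds, and the proofs of Theorem~\ref{main}(b) and Corollary~\ref{policy} apply unchanged.

Suppose that no match is declared, and let $\bar f$ be the average of the $f_i$. For gains in $[-1,1]$, the average regret of exponential weights is at most $\sqrt{2\ln|S_0|/m}\le\delta/4$ \cite[Theorem 2.2]{CBL}. Thus
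\[
p^\top\bar f\ \ge\ \hat p^\top\bar f-\frac\delta4\ >\ \frac1m\sum_iq_i^\top f_i+\frac{3\delta}4\ \ge\ \max_{S_0}\bar f+\frac\delta2 .
\]
In step 3 use the set $B=\{\bar f>\max_{S_0}\bar f\}$. It is disjoint from $S_0$, and $p(B)>\delta/4$ because $|\bar f|\le1$. The $j$th batch misses such a set with probability at most $e^{-N_j\delta/4}$. For large $\kappa_0$ these probabilities sum to at most $\beta/4$.

To count the additions, stop the process after $m^*$ of them, or when $p(B)\le\delta/4$. Until then, $m\le\bar m=O(\delta^{-2}\log(m^*+2))$. There are at most $(2|\V|+1)^{\bar m}$ possible functions $\bar f$, and the superlevel sets of each have at most $j+1$ intersections with a set of $j$ points. Lemma~\ref{count} therefore applies with $K=4C_1/\delta$ and $D=1+\bar m\log_2(2|\V|+1)$. Since $D$ is logarithmic in $m^*$, some $m^*=\tilde O(C_1\delta^{-3}\log(2|\V|))$ exceeds $N\lceil\log_2(2/\beta)\rceil$. This cap is reached with probability at most $\beta/2$. A union bound gives the count, and the bounds on time and on the numbers of calls follow from it.\qed

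\subsection{Proof of Proposition~\ref{linear} and Lemma~\ref{rank}}
\begin{proof}[Proof of Proposition~\ref{linear}]
We use nearly orthogonal features, as in \cite{WAS}. Let $m$ be even. Choose unit vectors $u_1,\dots,u_m$ in dimension $O(\log m)$ with $|u_i^\top u_j|\le1/10$ for $i\ne j$. Put $v_0=(0,1)$ and $v_j=(\sqrt{63/64}\,u_j,\ (-1)^j/8)$. These are unit vectors with $|v_i^\top v_j|\le1/8$ for $i\ne j$.

The states are $0,\dots,m$, the initial state is $0$, and state $s$ has features $(1,v_s)$. Action $a\in\{1,\dots,m\}$ leads to state $a$, so $C_1=m$. For a secret $x\in\{1,\dots,m\}$, let $g_a(s)=0$ if $a=s\ne x$, and $g_a(s)=(1+v_s^\top v_a)/2$ otherwise.

Let $J(s)=3/2+v_s^\top v_x/2$. Then $g_x(s)+J(x)/2=J(s)$. For $a\ne x$,
\[
g_a(s)+J(a)/2\le5/4+3/32<3/2-1/16\le J(s).
\]
Hence $J=J^*$ and $\epsilon=0$. Since $J^*(0)=3/2+(-1)^x/16$, an estimate within $1/20$ reveals the parity of $x$. Until the planner queries state $x$, its observations are those of a fixed MDP that does not depend on $x$. For uniform $x$, a planner that queries at most $m/10$ distinct states therefore finds the parity with probability at most $1/2+1/10$.
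\end{proof}

\begin{proof}[Proof of Lemma~\ref{rank}]
Let the rank be $\rho$, and choose $\rho$ rows that span a parallelepiped of maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Every row is therefore bounded entrywise by their sum, which has mass $\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{hard}}
Suppose that a planner achieves (a) or (b) in time $Z^\gamma$ per call. Here $\gamma$ is a positive integer, and $Z$ is the largest of $k$, $d$, $H$, $C_2$ and the encoding lengths. Take $w$ and $G$ from Assumption~\ref{prg} with $\theta=16(\gamma+3)^2$, and put
\[
\ell=2\gamma+4,\qquad D=(\ell+2)\lceil\sqrt w\rceil\le4(\gamma+3)\sqrt w .
\]
These are constants, and asymptotic statements refer to $\lambda\to\infty$. The output length satisfies
\begin{equation}\label{stretch}
M\ge\lambda^{4D(\gamma+2)+2}.
\end{equation}
We write output bit $o$ of $G(y)$ as $G_o(y|_o)$, where $y|_o\in\{0,1\}^w$ lists $w$ input bits that determine it.

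\begin{lemma}\label{poly}
There is a positive integer $R$, depending only on $w$ and $\ell$, with the following property. For every integer $b\in[4R,2^{\ell+2}R]$ there is a polynomial $F_b$ with integer coefficients and degree at most $D$ such that
\[
F_b(0)=b,\qquad 2R\le F_b(i)\le4R\quad(i=1,\dots,w).
\]
\end{lemma}
\begin{proof}
Let $t=\lceil\sqrt w\rceil$, and let $\mathsf T_t$ be the Chebyshev polynomial of degree $t$. It has integer coefficients and is bounded by one on $[-1,1]$, and $\mathsf T_t(1+1/w)\ge1+t^2/w\ge2$. Put
\[
F(i)=\Big(w^t\,\mathsf T_t\Big(\frac{w+1-i}{w}\Big)\Big)^{\ell+2},\qquad R=F(0).
\]
Since $\ell$ is even, $0\le F(i)\le2^{-\ell-2}R$ for $i=1,\dots,w$. The polynomial
\[
F_b=2R+(b\bmod R)+(\lfloor b/R\rfloor-2)\,F
\]
has the required properties.
\end{proof}

\noindent\textbf{The States:} Let $H=\lambda+2$ and $I=\lambda^D$. An instance is specified by keys $y_1,\dots,y_\lambda\in\{0,1\}^\lambda$, a number $x_0\in\{2R,4R\}$, and the menu of $s_0$, defined below. There are two absorbing states, \emph{win} and \emph{lose}. The reward is one at \emph{win} and zero everywhere else. The other states lie in layers $0,\dots,\lambda$, and layer $0$ consists of $s_0$.

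A state in layer $h\ge1$ carries a \emph{tag} $(b,o,\sigma)$, where $b$ is an integer in $[4R,2^{\ell+2}R]$, $o\in\{1,\dots,M\}$ and $\sigma\in\{0,1\}^w$. Its \emph{level} is
\[
x=F_b\big(\mathrm{dist}(\sigma,\,y_h|_o)\big),
\]
where $\mathrm{dist}$ is the Hamming distance. The level of $s_0$ is $x_0$. All levels are integers and are at least $2R$. Put $U=2^{-h}x/(4R)$. A state is \emph{final} if $h=\lambda$ or $x>2^{\ell+1}R$.

A state that is not final also carries a \emph{menu}. A menu has one entry $(o_{b,i},z_{b,i})$ for each $b$ as above and each $i\in\{1,\dots,I\}$. To generate the menu of a state of level $x$ in layer $h$, draw a \emph{mark} $i^*\in\{1,\dots,I\}$ and all the indices $o_{b,i}\in\{1,\dots,M\}$ independently and uniformly. Then set
\begin{equation}\label{menu}
z_{b,i}=G(y_{h+1})_{o_{b,i}}\oplus1\{(b,i)\ne(2x,i^*)\}.
\end{equation}
A state is described by its layer, tag and menu. The level and the mark are not displayed.

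\noindent\textbf{The Transitions:} The actions are the triples $(b,i,\sigma)$, so $d=O(\lambda^D)$. In a final state of layer $h$, every action leads to \emph{win} with probability $\alpha^{\lambda-h}U$, and otherwise to \emph{lose}. In a state that is not final, action $(b,i,\sigma)$ leads to \emph{lose} if $G_{o_{b,i}}(\sigma)\ne z_{b,i}$. Otherwise we call the action \emph{valid}. A valid action leads to a state of the next layer with tag $(b,o_{b,i},\sigma)$, with a newly generated menu if that state is not final. We keep only the states that are reachable from $s_0$.

\begin{lemma}\label{real}
This defines an MDP with $J^*(s_0)=H\alpha^{\lambda+1}x_0/(4R)$. It has $k=O(\lambda^{D+1})$ bounded integer features with $\epsilon=0$, and these can be computed from the description of a state without the keys or $x_0$.
\end{lemma}
\begin{proof}
Consider a valid action $(b,i,\sigma)$ in a state of level $x$, and write $o=o_{b,i}$. If $\sigma\ne y_{h+1}|_o$, the next level is at most $4R\le2x$ by Lemma~\ref{poly}. By \eqref{menu}, the action with $\sigma=y_{h+1}|_o$ is valid exactly when $(b,i)=(2x,i^*)$, and the next level is then $2x$. This menu entry exists because $4R\le2x\le2^{\ell+2}R$. Thus no action increases $U$, and some action preserves it. In particular $U\le1$ on all reachable states, so the transition probabilities are legitimate.

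Define $J=H\alpha^{\lambda+1-h}U$ in layer $h$, $J(\textit{win})=H$ and $J(\textit{lose})=0$. The previous paragraph gives $J=TJ$ at the states that are not final. At the final and absorbing states this is immediate. So $J=J^*$.

For a fixed tag, the level is a multilinear polynomial in $y_h$ of degree at most $D$, with integer coefficients bounded by a constant. Take one feature for each layer $h\ge1$ and each monomial of degree at most $D$. It equals the corresponding coefficient in layer $h$ and is zero elsewhere. Together with $\one$ and the indicators of $s_0$ and \emph{win}, these features span $J^*$.
\end{proof}

\begin{lemma}\label{two}
The MDP has $C_2\le2+\lambda d$.
\end{lemma}
\begin{proof}
The absorbing states contribute at most $2$ to $C_2$, and layers $0$ and $1$ contribute nothing. Let $s''$ lie in a layer $h\ge2$ and have tag $(b,o,\sigma)$. Let $\rho(s'')$ be the probability of its menu given its layer and tag, with $\rho(s'')=1$ if it is final.

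We have $\max_{a'}p_{a'}(s',s'')\le\rho(s'')$, and the maximum is zero unless the menu of $s'$ has $o_{b,i}=o$ for some $i$. When $s'\sim p_{s,a}$, these indices are fresh and uniform, so this event has probability at most $I/M$. Hence $s''$ contributes at most $\rho(s'')I/M$. Summing over the menus and then over the tags gives at most $d$ for each layer.
\end{proof}

It follows that $Z\le\lambda^{2D}$ for large $\lambda$. By an \emph{interaction} we mean one call of the planner in case (a), or the first $\lambda+1$ steps of a trajectory in case (b). The transitions of the trajectory are counted as simulator calls. We cut off each call of the planner after time $\lambda^{2D\gamma}$. An interaction then takes polynomial time and makes at most $N=\lambda^{2D(\gamma+1)}$ simulator calls. Draw the keys independently and uniformly, and generate the menu of $s_0$ by \eqref{menu}.

\begin{lemma}\label{hybrid}
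For either value of $x_0$, the probability that the interaction ever produces \emph{win} is $o(1)$. Any bit computed in polynomial time from the interaction has the same law for the two values of $x_0$, up to $o(1)$.
\end{lemma}
\begin{proof}
Arrange the generated states in a tree rooted at $s_0$. If a description occurs more than once, attribute all queries about it to its first occurrence. Call a step \emph{marked} if its action $(b,i,\sigma)$ has $i=i^*$, where $i^*$ is the mark of the parent. Raise an \emph{alarm} as soon as a state is about to be generated whose last $\ell$ steps are all marked.

The level is at most $4R$ at the root and after an unmarked step, and it at most doubles in any step. Before an alarm, all levels are therefore at most $2^{\ell+1}R$, and the only final states are those of layer $\lambda$. A query to one of these produces \emph{win} with probability at most $2^{\ell-\lambda}$.

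For $j=0,\dots,\lambda$, define an experiment $\mathcal E_j$ by modifying the simulator as follows.
\begin{itemize}
\item Every state in a layer $h<\lambda$ receives a mark and a menu with uniform indices.
\item The bits $z_{b,i}$ follow \eqref{menu} in layers $h<j$. They are independent fair bits in layers $h\ge j$.
\item States of layer $\lambda$ always lead to \emph{lose}.
\item The experiment halts at an alarm.
\end{itemize}
The outcome is either the alarm or the computed bit. Except with probability $N2^{\ell-\lambda}=o(1)$, the true interaction agrees with $\mathcal E_\lambda$ until the alarm.

We compare $\mathcal E_j$ with $\mathcal E_{j-1}$. The experiment $\mathcal E_j$ needs levels only in layers $h<j$, and these are determined by the tags, $x_0$ and $y_1,\dots,y_{j-1}$. The features, the validity of actions and the alarm can be computed without any key. Thus $\mathcal E_j$ uses $y_j$ only through the string $G(y_j)$, and a randomized polynomial-size circuit can run it given that string. By Assumption~\ref{prg}, replacing $G(y_j)$ by a uniform string changes the law of the outcome negligibly. The bound is uniform in $j$, since a circuit family may use the worst $j$ for each $\lambda$.

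After this replacement, the bits $z_{b,i}$ of layer $j-1$ are independent and fair as long as no index is drawn twice. At most $(N+1)d\le\lambda^{2D(\gamma+2)}$ indices are drawn. By \eqref{stretch}, a repetition has probability at most $\lambda^{-2}$. Summing over $j$, the outcomes of $\mathcal E_\lambda$ and $\mathcal E_0$ differ by $o(1)$ in total variation.

The experiment $\mathcal E_0$ does not depend on $x_0$. If it is run without halting, the planner's observations are also independent of all the marks. The last $\ell$ steps to any generated state are then all marked with probability at most $I^{-\ell}$. So the alarm has probability at most $NI^{-\ell}=\lambda^{-2D}$ in $\mathcal E_0$, and probability $o(1)$ in $\mathcal E_\lambda$. Since $\mathcal E_\lambda$ never produces \emph{win}, both claims follow.
\end{proof}

We can now finish the proof. Let $v=H\alpha^{\lambda+1}\ge H/e$. By Lemma~\ref{real}, $J^*(s_0)$ is $v/2$ or $v$, according to the value of $x_0$.

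In case (a), we have $H/12<v/4$. Comparing the estimate with $3v/4$ would therefore recover $x_0$ with probability at least $2/3$, contrary to Lemma~\ref{hybrid}.

In case (b), the trajectory is absorbed within $\lambda+1$ steps. By Lemma~\ref{hybrid}, its expected discounted reward, averaged over the instances, is $o(H)$. But $J^*(s_0)-H/12\ge(1/(2e)-1/12)H$ on every instance, and this constant is positive. Both cases lead to a contradiction.\qed

\end{document}
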